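# Robust estimators in fixed point clustering: finite termination and cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Mahalanobis fixed point cluster is computed by estimating location and scatter from a data subset, replacing the subset by all points with squared distance at most $c$, and repeating. Hennig and Christlieb (2002) proved finite termination for the Gaussian maximum likelihood estimator, provided that $c$ exceeds the dimension $p$ and no singular covariance matrix occurs. They left open whether robust estimators can be used instead. We prove termination, as long as the estimates exist, for every estimator that maximizes a sum of scores changing sign at $c$, divided by a power of the scatter determinant. For each $c>p$ this class contains the maximum likelihood estimator. It also contains an estimator that is Fisher consistent at Gaussian distributions and has breakdown point at least $1/2-p/n$ at $n$ points in general position. Conversely, for $p\ge2$, every smooth M-estimator satisfying consistency and positivity conditions produces cycles unless its weights agree on $[0,c]$ with those of a member of this class. For $p\ge2$ and explicit ranges of $c$, we obtain cycles for the $t$-estimator, the biweight S-estimator and the raw minimum covariance determinant estimator.

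*Key words:* Outlier identification, Mahalanobis distance, breakdown point, M-estimators, S-estimators

## 1 Introduction

Outlier identification is circular: outliers are defined relative to a fitted model, and the model should be fitted without them. A fixed point cluster (FPC) is a data subset for which both requirements hold at once. It is found by alternating between fitting and outlier removal. Theorem 2 of Hennig and Christlieb (2002) says that this ends after finitely many steps if the fit is the Gaussian maximum likelihood (ML) estimator, the cutoff $c$ exceeds $p$, and all covariance matrices encountered are nonsingular. A single gross outlier in the starting subset can ruin the ML fit, so a robust estimator would be preferable. Their Section 3.3 leaves open whether the theorem survives this change.

The six numbers
$$-20,\ 0,\ 20,\ 20,\ 41,\ 41$$
show what can go wrong. The univariate minimum volume ellipsoid estimator (Rousseeuw, 1985) takes the shortest interval containing more than half of the points. With Gaussian calibration and $c=\chi^2_{1;0.99}$, the non-outliers lie within about $3.82$ half-lengths of its midpoint. For all six points the interval is $[20,41]$, the region is $30.5\pm40.1$, and $-20$ is removed. For the other five the interval is $[0,20]$, the region is $10\pm38.2$, and $-20$ returns. The iteration never stops.

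There has been further work on such iterations. Hennig (2005) introduced smooth membership weights. The R package fpc (Hennig, 2026) offers robust estimators for FPC analysis, but we know of no termination theorem for them. Johansen and Nielsen (2013) studied iterated outlier removal with least squares fits asymptotically, under a stochastic model. Finite termination is known for concentration steps (Rousseeuw and Van Driessen, 1999), where the subset size is fixed, and for Epanechnikov mean shift (Comaniciu and Meer, 2002; Huang, Fu and Sidiropoulos, 2018), where the window shape and size are fixed. In FPC analysis all of these vary.

We ask which estimators may replace the ML estimator. The answer has three parts:

(1) Termination holds, as long as the estimates exist, for a class that we call matched estimators. For $c>p$ it includes the ML estimator and estimators with high breakdown point. See Section 2.

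(2) For $p\ge2$, a smooth and regular M-estimator can avoid cycles only if it has the weights of a matched estimator on the whole non-outlier region. See Section 3.1.

(3) For $p\geq 2$ and explicit ranges of $c$, three standard robust estimators produce cycles. See Sections 3.2 and 3.3.

## 2 Fixed point clusters with matched estimators

### 2.1 *Definition*

Let $\mathbf X=(x_1,\dots,x_n)$ be points in $\mathbb R^p$. An indicator vector $g\in\{0,1\}^n$ selects a subset $\mathbf X(g)$ of size $n(g)$. Let $\Theta$ be the set of pairs $\theta=(m,S)$ with $m\in\mathbb R^p$ and $S$ positive definite, and put
$$d^2(x,\theta)=(x-m)^\top S^{-1}(x-m).$$
An estimator $T$ maps nonempty datasets to $\Theta$. It may be undefined for some of them. Fix $c>0$; the usual choice is $c=\chi^2_{p;1-\alpha}$.

**Definition 1** *The fixed point algorithm with estimator $T$ is*
$$g^{k+1}=\Big(\mathbb 1\big[d^2\big(x_i,T(\mathbf X(g^k))\big)\le c\big]\Big)_{i=1,\dots,n}.\tag{1}$$
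*If $g^{k+1}=g^k$, then $\mathbf X(g^k)$ is an FPC. A cycle is a periodic, nonconstant solution of (1).*

**Definition 2** *Let $\gamma>0$, and let $\kappa:[0,\infty)\to\mathbb R$ be continuous, positive on $[0,c)$ and negative on $(c,\infty)$. The estimator $T$ is matched to $c$ if $T(\mathbf X(g))$, wherever it is defined, maximizes*
$$K(\theta,g)=(\det S)^{-\gamma}\sum_{g_i=1}\kappa\big(d^2(x_i,\theta)\big)\tag{2}$$
*over $\theta\in\Theta$.*

The set of maximizers is affine equivariant. Ties may be broken in any way.

### 2.2 *Computation*

**Theorem 3** *Let $T$ be matched to $c$. For every dataset and every starting vector, algorithm (1) arrives at an FPC in finitely many steps, provided that $T$ is defined on the subsets visited.*

The next result shows that this contains the theorem of Hennig and Christlieb, and that it covers robust estimators under the same condition $c>p$. For $\beta>0$ put
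$$\eta=e^{-\beta c/2},\qquad \kappa(t)=e^{-\beta t/2}-\eta,\qquad \gamma=\frac{\beta}{2(1+\beta)\big(1-\eta(1+\beta)^{p/2}\big)}.\tag{3}$$
If $c>p$, then $(1+\beta)^{p/2}<e^{\beta c/2}$, so $\gamma>0$.

**Proposition 4** *Let $c>p$.*

*(a) For $\kappa(t)=c-t$ and $\gamma=1/(c-p)$, the Gaussian ML estimator is the unique maximizer of (2) whenever its covariance matrix is nonsingular.*

*(b) The choice (3) is Fisher consistent. That is, if the sum in (2) is replaced by the expectation under $N_p(a,\Sigma)$, the unique maximizer is $(a,\Sigma)$.*

*(c) Let a subset of size $N$ consist of $r$ arbitrary points and $N-r$ fixed points, of which at most $\ell$ lie on any hyperplane. Suppose that $r+\ell<\eta N$ and $r<(1-\eta)N$. Then, for the choice (3), the maximum of (2) is attained, and all maximizers lie in a compact subset of $\Theta$ that does not depend on the arbitrary points.*

For $\beta=(2\log2)/c$ the score is $\kappa(t)=2^{-t/c}-\frac12$. By (c) with $\ell=p$, the replacement breakdown point at $N$ points in general position is then at least $1/2-p/N$. All proofs are in the appendix.

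### 2.3 *Discussion*

Criteria of the form (2) are familiar. The Gaussian density power divergence criterion of Basu et al. (1998) is (3) with $\eta=\beta(1+\beta)^{-p/2-1}$ and $\gamma=\beta/2$. Kanamori and Fujisawa (2014) study related affine invariant scores, and Roy et al. (2023) study breakdown points of minimum divergence estimators. What matters here is that the zero of the score is placed at the outlier cutoff. This turns (1) into an alternating maximization, which is also the mechanism behind concentration steps and mean shift.

Under the conditions of Proposition 4(c), the first non-outlier region stays bounded wherever the $r$ bad points of the starting subset are placed. Sufficiently remote points are therefore discarded in the first step.

The existence proviso can be removed by a convention. If (3) has no maximizer, then (c) with $r=0$ gives a hyperplane containing at least a fraction $\eta$ of the current subset. Declare all points off this hyperplane to be outliers and continue inside it, with $p-1$ in place of $p$. In dimension zero, regard the remaining coincident points as an FPC. There are at most $p$ such reductions, so this version always terminates.

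Global maximization can also be avoided for (3). Suppose that no subset visited has a fraction $\eta$ or more on a hyperplane. In step $k$, use any stationary point $\theta^k$ of $K(\cdot,g^k)$, subject to $K(\theta^0,g^0)>0$ and $K(\theta^k,g^k)\ge K(\theta^{k-1},g^k)$. The proof of (c) shows that positive superlevel sets are compact. A real analytic function has finitely many critical values on a compact set (Souček and Souček, 1972). Thus $K(\theta^k,g^k)$ takes finitely many values, and the proof of Theorem 3 shows that $g^k$ is eventually constant.

## 3 Estimators that produce cycles

### 3.1 *General M-estimators*

Write $z_i=S^{-1/2}(x_i-m)$ and $t_i=|z_i|^2$. After separating shape from scale, the general M-estimating equations of Huber (1981) read
$$\sum u_1(t_i)z_i=0,\qquad \sum u_2(t_i)\Big(z_iz_i^\top-\frac{t_i}{p}I\Big)=0,\qquad \sum w(t_i)=0.\tag{4}$$
The ML estimator has $u_1=u_2=1$ and $w(t)=t-p$. Differentiating (2) shows that a matched estimator with smooth $\kappa$ solves (4) with
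$$u_1=u_2=-\kappa',\qquad w(t)=-t\kappa'(t)-p\gamma\,\kappa(t).\tag{5}$$

**Definition 5** *Let $u_1,u_2,w$ be continuously differentiable on $[0,\infty)$, with $u_1\ge0$ and $u_1(c),u_2(c),w(c)>0$. Let $T$ solve (4) wherever it is defined. Then $T$ is called regular if there is a spherically symmetric distribution $P_0$, with support in $\{|x|^2<c\}$, such that:*

*(R1) If the empirical distributions of a uniformly bounded sequence of datasets converge weakly to $P_0$, then $T$ is eventually defined on them and converges to $(0,I)$.*

*(R2) With $t=|x|^2$, the functions $pu_1+2tu_1'$, $\ (p+2)tu_2+2t^2u_2'$ and $tw'$ have positive expectations under $P_0$.*

For the ML estimator, $w(c)>0$ is the condition $c>p$. Condition (R1) asks for consistency at a single distribution. The expectations in (R2) are, up to positive factors, the usual denominators of the influence function.

**Theorem 6** *Let $p\ge2$ and let $T$ be regular. Then at least one of the following holds.*

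*(i) After multiplying $u_2$ and $w$ by positive constants, (5) holds on $[0,c]$ with $\kappa(t)=\int_t^cu_1$ and some $\gamma>0$.*

*(ii) For some $n$ there is a nonempty open set of datasets in $(\mathbb R^p)^n$ on which algorithm (1) has a cycle.*

Every $\kappa$ in (i) can be continued beyond $c$ so that it satisfies Definition 2. Hence all weights on $[0,c]$ that Theorem 6 permits belong to an estimator covered by Theorem 3. These are the only weights that enter (4) on an FPC. Theorem 6 makes no assertion about the weights beyond $c$.

The proof shows that, without cycles, two points on the boundary of the non-outlier region must have equal influence on each other's distances. The link between symmetry and the absence of long cycles is known from threshold networks (Goles and Olivos, 1980). Here we need the necessity of symmetry. We reach it through an identity of the form of Kolmogorov's reversibility criterion (see Kelly, 1979).

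### 3.2 *Classical M- and S-estimators*

M-estimators of likelihood type have $u_1=u_2=u$ and $w(t)=tu(t)-p$. An S-estimator minimizes $\det S$ subject to the mean of $\rho(t_i)$ being equal to $b$. It solves (4) with $u_1=u_2=u=\rho'$ and $w=\rho-b$ (Lopuhaä, 1989).

**Corollary 7** *Let $p\ge2$. A regular estimator of either type with $u(0)>0$ has cycles on a nonempty open set of datasets, unless $u$ is constant on $[0,c]$. In particular, such cycles occur for*

*(a) the ML estimator of the multivariate $t_\nu$-distribution, if $\nu>1$ and $c>p$;*

*(b) the biweight S-estimator with $\rho(t)=1-(1-t/t_0)_+^3$ and $b=E\rho(\chi^2_p)$, if $p+2\le c<t_0$.*

Under these conditions, any downweighting among the non-outliers destroys the guarantee of termination. Matched estimators can downweight because they use a different scale equation.

### 3.3 *Minimum covariance determinant*

The raw minimum covariance determinant (MCD) estimator of $N$ points is the mean and ML covariance matrix of a subset of size $\lfloor(N+p+1)/2\rfloor$ with the smallest covariance determinant. It is not smooth and needs a separate argument.

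**Proposition 8** *If $p\ge2$ and $c>2^{2/p}(p+2)$, then algorithm (1) with the raw MCD estimator has a cycle of length two on some dataset.*

Multiplying a scatter estimator by a constant consistency factor only multiplies the effective cutoff by that factor. The stated ranges include common choices. For $p=6$, the levels $\alpha=0.05$ and $0.01$ give $c=12.59$ and $16.81$. The MCD bound is $10.08$, and the biweight with 50% breakdown point has $t_0\approx26.5$.

## 4 Conclusion

The termination theorem for Mahalanobis FPCs extends to all matched estimators, including estimators whose breakdown point approaches one half. Among regular M-estimators in dimension at least two, the matched form of the weights on $[0,c]$ is also necessary. The negative results are worst-case statements and do not say how often cycles arise in practice. We have not treated reweighted estimators or the univariate analogue of Theorem 6.

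## Appendix

**PROOF. (Theorem 3)** Put $\theta^k=T(\mathbf X(g^k))$. At $\theta^k$, points entering the subset have nonnegative scores and points leaving it have negative scores. Therefore
$$K(\theta^{k+1},g^{k+1})\ge K(\theta^k,g^{k+1})\ge K(\theta^k,g^k),$$
and the second inequality is strict if a point leaves. If none leaves and $g^{k+1}\ne g^k$, then $n(g^{k+1})>n(g^k)$. So the pair $\big(K(\theta^k,g^k),n(g^k)\big)$ increases strictly in lexicographic order until an FPC is reached. It has only finitely many possible values.

The subsets cannot become empty. Indeed, $K((0,\tau I),g^k)>0$ for large $\tau$, so some point has a positive score at $\theta^k$. ∎

**PROOF. (Proposition 4)** (a) Let $m(g)$ and $S(g)$ be the ML estimates. Then
$$K(\theta,g)=n(g)(\det S)^{-\gamma}\big[c-\operatorname{tr}(S^{-1}S(g))-d^2(m(g),\theta)\big].$$
Fix $\det S=\tau^{-p}\det S(g)$. By the inequality of arithmetic and geometric means, the bracket is at most $c-p\tau$, with equality only for $m=m(g)$ and $S=S(g)/\tau$. The function $\tau^{p\gamma}(c-p\tau)$ has its unique maximum at $\tau=\gamma c/(1+p\gamma)=1$.

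(b) By equivariance take $X\sim N_p(0,I)$. Then
$$Ee^{-\beta d^2(X,\theta)/2}=\det(I+\beta S^{-1})^{-1/2}\exp\Big(-\frac\beta2m^\top(S+\beta I)^{-1}m\Big).$$
The function $s\mapsto\log(1+\beta e^{-s})$ is strictly convex. Given $\det S=e^{ps}$, the expectation is therefore maximal only at $(0,e^sI)$, where it equals $G(s)=(1+\beta e^{-s})^{-p/2}$.

It remains to maximize $e^{-p\gamma s}(G(s)-\eta)$. This is positive exactly on a half-line, which contains $0$. There its logarithmic derivative is
$$-p\gamma+\frac{p\beta}{2(e^s+\beta)}\cdot\frac1{1-\eta/G(s)}.$$
This decreases strictly and vanishes at $s=0$ by (3).

(c) Since $N-r>\eta N$, there are $\tau$ and $K_0>0$, independent of the arbitrary points, with $K((0,\tau I),g)\ge K_0$. Consider any $\theta$ with $K(\theta,g)\ge K_0$. Then $(\det S)^\gamma\le N/K_0$.

Choose $C$ with $r+\ell+Ne^{-\beta C/2}\le\eta N$. More than $\ell$ fixed points satisfy $d^2\le C$, since otherwise $K\le0$. The ellipsoid $\{d^2\le C\}$ thus contains one of the finitely many nondegenerate simplices spanned by the fixed points. This bounds the smallest eigenvalue of $S$ from below. The determinant bound then bounds the largest eigenvalue, and hence also $m$. So the superlevel set lies in a fixed compact set, and the continuous function $K$ attains its maximum. The argument applies to every positive level $K_0$. ∎

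**PROOF. (Theorem 6)** Assume that (ii) fails. Rescale the weights so that $u_1(c)=u_2(c)=1$ and $w(c)=c$.

Let $V$ be the space of triples $(v,B,s)$ with $v\in\mathbb R^p$, $B$ symmetric with trace zero, and $s\in\mathbb R$. Give it the inner product $v^\top\tilde v+\operatorname{tr}(B\tilde B)+s\tilde s$. Identify $V$ with $\Theta$ by $m=v$ and $S=\exp(B+sI)$, so that $0$ corresponds to $(0,I)$. With $z=S^{-1/2}(x-m)$ and $t=|z|^2$, put
$$\psi(x,\theta)=\Big(2u_1(t)z,\ u_2(t)\big(zz^\top-\tfrac tpI\big),\ w(t)\Big),\qquad a(x)=\Big(2x,\ xx^\top-\tfrac{|x|^2}pI,\ |x|^2\Big).$$
For a finite signed measure $Q$ on the ball $\{|x|^2\le2c\}$ define
$$\Psi(\theta,Q)=\int\psi(x,\theta)\,dQ,\qquad\Lambda_Q=-\partial_\theta\Psi(0,Q).$$

At $0$, the derivative of $z$ in the direction $\theta=(v,B,s)$ is $-v-(Bx+sx)/2$, and that of $d^2(x,\cdot)$ is $-\langle a(x),\theta\rangle$. With all weights evaluated at $|x|^2$, this gives
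$$\langle\tilde\theta,\Lambda_Q\theta\rangle=\int\Big[\langle a(x),\theta\rangle\big(2u_1'\tilde v^\top x+u_2'x^\top\tilde Bx+w'\tilde s\big)+(u_1\tilde v+u_2\tilde Bx)^\top(2v+Bx+sx)\Big]dQ.\tag{6}$$
If $Q$ is spherically symmetric, $\Lambda_Q$ acts on the three components of $V$ by the scalars
$$\lambda_1=\frac2p\int(pu_1+2tu_1')\,dQ,\quad\lambda_2=\int\frac{(p+2)tu_2+2t^2u_2'}{p(p+2)}\,dQ,\quad\lambda_3=\int tw'\,dQ.$$
For $Q=P_0$ these are positive by (R2). Also $\Psi(0,P_0)=0$ by (R1).

Both $\Psi$ and $\partial_\theta\Psi$ are jointly continuous in $\theta$ and the positive measure $Q$, with the weak topology. By the implicit function theorem, $P_0$ has an open neighborhood $\mathcal N$ on which $\Lambda_Q$ is invertible and $\Psi(\cdot,Q)$ has a unique zero $\vartheta(Q)$ in a fixed neighborhood of $0$. This zero is continuous in $Q$. By (R1) we can shrink $\mathcal N$ so that $T=\vartheta$ at all empirical distributions in $\mathcal N$. Since $\vartheta$ does not depend on total mass, we take $\mathcal N$ to be closed under positive scaling.

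Call $P\in\mathcal N$ *admissible* if its support lies in $\{|x|^2<c\}$ and $\Psi(0,P)=0$. If $P$ is admissible and positive measures $R_\epsilon$ converge weakly to $R$, expanding the estimating equation gives
$$\vartheta(P+\epsilon R_\epsilon)=\epsilon\Lambda_P^{-1}\Psi(0,R)+o(\epsilon),\qquad\epsilon\downarrow0.\tag{7}$$

On the sphere $\mathcal S=\{|x|^2=c\}$ we have $\psi(x,0)=a(x)$. The vectors $a(x)$ with $x$ in any nonempty open subset of $\mathcal S$ span $V$. To see this, suppose that $2v^\top x+x^\top Bx+sc$ vanishes on such a subset. By analyticity it vanishes on $\mathcal S$. Its odd part gives $v=0$, its mean gives $s=0$, and then $B=0$.

For admissible $P$ put $A(x,y)=\langle a(x),\Lambda_P^{-1}a(y)\rangle$. We show that, if $\mathcal N$ is small enough,
$$A(x,y)A(y,z)A(z,x)=A(y,x)A(z,y)A(x,z)\quad\text{for all }x,y,z\in\mathcal S.\tag{8}$$
From this we deduce
$$\Lambda_P=\Lambda_P^\top\quad\text{for all admissible }P,\tag{9}$$
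and then (i).

**Proof of (8).** *Step 1: Three boundary points.* For $y_1,y_2,y_3\in\mathcal S$ let $\mathbf A$ be the matrix with entries $A_{ij}=A(y_i,y_j)$. If $A_{ij}A_{ji}>0$, put $\tilde A_{ij}=\operatorname{sgn}(A_{ij})\sqrt{A_{ij}A_{ji}}$. We require the following three properties:

- all principal minors of $\mathbf A$ are positive;
- all products $A_{ij}A_{ji}$ are positive;
- $\delta_i:=A_{ii}-\tilde A_{ij}\tilde A_{il}/\tilde A_{jl}>0$ for $\{i,j,l\}=\{1,2,3\}$.

Take first $P=P_0$. Three distinct points of $\mathcal S$ are affinely independent, so the $a(y_i)$ are linearly independent and $\mathbf A$ is positive definite. In terms of the angle $\phi$ between $x$ and $y$,
$$A(x,y)=F(\phi):=\frac{4c\cos\phi}{\lambda_1}+\frac{c^2(\cos^2\phi-1/p)}{\lambda_2}+\frac{c^2}{\lambda_3}.$$
Choose the points on a great circle, with mutual angles $2\pi/3+\epsilon$, $2\pi/3+\epsilon$ and $2\pi/3-2\epsilon$. Since $F$ is analytic and nonconstant, the off-diagonal entries are nonzero for small $\epsilon>0$, and their ratios stay bounded. Whether or not $F(2\pi/3)=0$, it follows that $\delta_i\to F(0)-F(2\pi/3)>0$.

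The three properties are open conditions. After shrinking $\mathcal N$, they hold for all admissible $P$ and all triples in a nonempty open subset of $\mathcal S^3$. Both sides of (8) are analytic on the connected manifold $\mathcal S^3$, so it suffices to prove (8) for these triples. Suppose that it fails for one of them and some admissible $P$. We may take $P$ to have mass one.

*Step 2: A nonreal eigenvalue.* Put
$$\tau_+=A_{12}A_{23}A_{31},\qquad\tau_-=A_{21}A_{32}A_{13},\qquad\tau=\tilde A_{12}\tilde A_{23}\tilde A_{31}.$$
These have the same sign, $\tau_+\tau_-=\tau^2$, and $\tau_+\ne\tau_-$. So $\tau_++\tau_--2\tau$ is nonzero and has the sign of $\tau$.

With $v_i=1/\tilde A_{jl}$ we have $\tilde{\mathbf A}=\operatorname{diag}(\delta_i)+\tau vv^\top$. For $D=\operatorname{diag}(1/\delta_i)$, the matrix $D\tilde{\mathbf A}$ therefore has eigenvalues $1,1,1+\omega$, where $\omega=\tau v^\top Dv$. The matrices $\mathbf A$ and $\tilde{\mathbf A}$ have the same principal minors of orders one and two, and their determinants differ by $\tau_++\tau_--2\tau$. Hence
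$$\det\big((1+x)I-D\mathbf A\big)=x^3-\omega x^2-\zeta,\qquad\zeta=(\tau_++\tau_--2\tau)\det D.$$
As $\omega\zeta>0$, the discriminant $-4\omega^3\zeta-27\zeta^2$ is negative. So $D\mathbf A$ has a nonreal eigenvalue.

*Step 3: A periodic sequence.* Let $D_s$ be $D$ with its third diagonal entry multiplied by $s\in[0,1]$. By the first two properties, $D_0\mathbf A$ has three distinct real eigenvalues. The largest $s_0$ for which all eigenvalues of $D_{s_0}\mathbf A$ are real thus lies in $(0,1)$.

On $(s_0,1]$ the eigenvalue in the upper half-plane is continuous in $s$. As $s\downarrow s_0$, its imaginary part tends to zero. Its modulus stays away from zero because $\det(D_{s_0}\mathbf A)\ne0$. Its argument is therefore nonconstant, and is a rational multiple of $2\pi$ for some $s$.

After rescaling we have a positive diagonal matrix $D$, a nonreal root of unity $\lambda$, and a vector $e\ne0$ with $D\mathbf Ae=\lambda e$. Put
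$$r^k=\operatorname{Re}(\lambda^ke)+C(1,1,1)^\top,\qquad\xi^k=\mathbf Ar^k,$$
with $C$ so large that all $r_i^k$ are positive. The sequence $r^k$ is periodic and nonconstant. The vector $r^{k+1}-D\xi^k$ does not depend on $k$, so $r_i^{k+1}=f_i(\xi_i^k)$ for strictly increasing affine functions $f_i$.

*Step 4: A dataset.* Let $\xi_{i1}<\xi_{i2}<\cdots$ be the finitely many distinct values of $\xi_i^k$. Choose thresholds with $b_{i1}<\xi_{i1}<b_{i2}<\xi_{i2}<\cdots$, and put
$$\mu_{i1}=f_i(\xi_{i1}),\qquad\mu_{il}=f_i(\xi_{il})-f_i(\xi_{i,l-1})\ \ (l\ge2),\qquad y_{il}=(1+\epsilon b_{il}/c)^{1/2}y_i.$$
All $\mu_{il}$ are positive. Form $Q^k$ by adding to $P$ the mass $\epsilon\mu_{il}$ at each $y_{il}$ with $b_{il}<\xi_i^{k-1}$. The masses added near $y_i$ sum to $\epsilon r_i^k$. By (7),
$$d^2\big(y_{il},\vartheta(Q^k)\big)=c+\epsilon(b_{il}-\xi_i^k)+o(\epsilon).$$
Fix a small $\epsilon$. This distance is then smaller than $c$ for the $y_{il}$ present in $Q^{k+1}$, and larger than $c$ for the others. All points of the compact support of $P$ have distance smaller than $c$.

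Now replace $P$ by $N$ points of its support whose empirical distribution tends to $P$. Replace each added mass by $\lceil N\epsilon\mu_{il}\rceil$ copies of $y_{il}$. There are only finitely many distinct $Q^k$, and $\vartheta$ is continuous. For large $N$, the strict inequalities therefore hold for the corresponding data subsets, and they persist under small movements of the points. These subsets form a cycle. This gives (ii), a contradiction.

**Proof of (9).** Since $A(y_1,y_1)>0$, the ratio $q(x)=A(x,y_1)/A(y_1,x)$ is continuous on a connected open neighborhood $O$ of $y_1$ in $\mathcal S$. By (8),
$$q(y)A(x,y)=q(x)A(y,x),\qquad x,y\in O.$$
Choose $x_j\in O$ such that the $a(x_j)$ form a basis of $V$, and define a linear map $L$ by $La(x_j)=q(x_j)a(x_j)$. Put $\Gamma=\Lambda_P^{-1}$. Taking $x=x_j$ for all $j$ yields
$$q(y)\,\Gamma a(y)=L^\top\Gamma^\top a(y),\qquad y\in O.$$
So every value of $q$ is an eigenvalue of $\Gamma^{-1}L^\top\Gamma^\top$. By continuity, $q$ is constant and equal to $q(y_1)=1$. Thus $A$ is symmetric on $O\times O$, and the spanning property gives $\Gamma=\Gamma^\top$.

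**Proof of (i).** The function $w$ takes both signs on $(0,c)$. It is positive near $c$. If it were nonnegative, then $\int w\,dP_0=0$ would force $w=0$, and hence $tw'=0$, almost surely. This contradicts (R2).

Let $\sigma_t$ be the uniform distribution on $\{|x|^2=t\}$. Let $R$ be a finite sum of signed measures having bounded densities with respect to measures $\sigma_t$, $0<t<c$, and suppose that $\Psi(0,R)=0$. We claim that $\Lambda_R$ is symmetric. Since $w$ takes both signs, there is a positive combination $R_0$ of finitely many such $\sigma_t$ with $R_0+R\ge0$ and $\int w\,dR_0=0$. Then $P_0+\epsilon(R_0+R)$ is admissible for small $\epsilon$. The claim follows from (9), because $\Lambda_{P_0}$ and $\Lambda_{R_0}$ are symmetric.

From here on, $x_1$ and $x_2$ denote coordinates of $x$. Let $B=\operatorname{diag}(1,-1,0,\dots,0)$. Apply the symmetry of (6) to the direction $(e_1,0,0)$, paired first with $(0,B,0)$ and then with $(0,0,1)$. This gives
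$$\int\big[2(u_2'-u_1')\,x_1(x_1^2-x_2^2)+(2u_2-u_1)x_1\big]dR=0,\tag{10}$$
$$\int W(|x|^2)\,x_1\,dR=0,\qquad W(t):=2w'(t)-2tu_1'(t)-u_1(t).\tag{11}$$

Take $dR=\operatorname{Re}(x_1+\mathrm ix_2)^3\,d\sigma_t$. This density is orthogonal to all polynomials of degree at most two, so $\Psi(0,R)=0$. Moreover,
$$\int x_1(x_1^2-x_2^2)\,dR=\tfrac14\int(x_1^2+x_2^2)^3\,d\sigma_t>0.$$
By (10), $u_1'=u_2'$ on $(0,c)$. The two functions agree at $c$, so $u_1=u_2=:u$ on $[0,c]$.

Next put $dR_t=(px_1/t)\,d\sigma_t$. Then $\int x_1\,dR_t=1$ and $\Psi(0,R_t)=(2u(t)e_1,0,0)$. Applying (11) to $R=u(s)R_t-u(t)R_s$ gives $u(s)W(t)=u(t)W(s)$. Let $s\uparrow c$ to obtain $W=W(c)u$. Hence
$$w'=tu'+(1+p\gamma)u$$
for some real $\gamma$. With $\kappa(t)=\int_t^cu$ and $w(c)=c=cu(c)$, integration gives $w=tu-p\gamma\kappa$. Finally, $\gamma>0$, because $u$ and $\kappa$ are nonnegative on $[0,c]$ while $w$ is negative somewhere on it. ∎

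**PROOF. (Corollary 7)** Under alternative (i) of Theorem 6, $w'=\mu\big(tu'+(1+p\gamma)u\big)$ on $[0,c]$ for some $\mu,\gamma>0$. For the two types of estimators, $w'=tu'+u$ and $w'=u$, respectively. Setting $t=0$ gives $\mu(1+p\gamma)=1$, so $0<\mu<1$. In both cases $tu'=0$ follows.

The weights in (a) and (b) are not constant, so it remains to check regularity.

(a) Here $u(t)=(\nu+p)/(\nu+t)$ and $w(t)=\nu(t-p)/(\nu+t)$, so $w(c)>0$. Take $P_0=\sigma_p$, for which $(0,I)$ solves the equations. For $\nu>1$, near any distribution that gives no mass to hyperplanes, the $t_\nu$-functional exists, is the unique solution, and is weakly continuous (Dudley, Sidenko and Wang, 2009; Theorems 6 and 9 of the long version). This gives (R1). Condition (R2) follows from $u(p)=1$, $u'(p)=-1/(\nu+p)$ and $w'>0$.

(b) Let $U$ be uniform on $[0,1]$ and independent of $Z\sim\chi^2_{p+2}$. Then $ZU^{2/p}\sim\chi^2_p$. Since $\rho$ is nondecreasing, concave and not affine, Jensen's inequality gives
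$$b<E\rho\big((p+2)U^{2/p}\big)\le E\rho\big(cU^{2/p}\big).$$
In particular, $w(c)>0$. The right-hand side is the mean of $\rho(|x|^2)$ under the uniform distribution on $\{|x|^2\le c\}$. Approximate that distribution by a smooth density, strictly decreasing in $|x|$ on a slightly smaller ball and zero outside it. Then shrink its scale until the mean equals $b$. Call the result $P_0$ and its density $f(|x|^2)$.

At a spherical density with nonincreasing $f$, where $f$ decreases strictly on an interval on which $\rho$ increases strictly, the S-functional is unique and of the form $(0,\sigma I)$ (Davies, 1987). It is also defined near such a distribution and weakly continuous at it (Lopuhaä, 1989, Section 3). The constraint forces $\sigma=1$, which gives (R1). Integration by parts gives
$$\int(pu+2tu')f\,dx=-2\int tuf'\,dx>0,$$
$$\int\big((p+2)tu+2t^2u'\big)f\,dx=-2\int t^2uf'\,dx>0.$$
Together with $w'=u>0$ on $[0,c]$, this is (R2). ∎

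**PROOF. (Proposition 8)** We use three known facts.

- At $N_p(0,I)$, the MCD functional of any coverage is unique and is given by a central ball (Butler, Davies and Jhun, 1993; see also Cator and Lopuhaä, 2012).
- At a distribution with a density and a unique MCD functional, the MCD estimator is strongly consistent (Cator and Lopuhaä, 2012, Theorem 4.2).
- An optimal subset with nonsingular covariance matrix consists of points with the smallest distances from its own estimates. This follows from Theorem 1 of Rousseeuw and Van Driessen (1999).

Let $P_0$ be $N_p(0,I)$ conditioned on a small central ball. Every trimming of $P_0$ is a trimming of $N_p(0,I)$, so the unique optimal half of $P_0$ is a central ball. As the radius tends to zero, $P_0$ tends after rescaling to the uniform distribution on the unit ball. The central half of that distribution has covariance matrix $2^{-2/p}I/(p+2)$. For a small radius, the whole support of $P_0$ therefore has squared distance smaller than $c$.

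Draw $z_1,\dots,z_N$ from $P_0$, with $N$ even and large. Almost surely, the subsets of size $N/2$ have positive and distinct determinants, since these are distinct nonzero polynomials in the data. Also almost surely, no point outside such a subset ties in distance with another point. Let $J$ be the best subset and $\theta_J$ its estimates. By consistency we may assume that $d^2(z_i,\theta_J)<c$ for all $i$. The points of $J$ are strictly the closest. Let $z$ be the unique next closest point.

Let $Y$ consist of $M$ copies of each $z_i$. Its MCD subset size is $h=NM/2+\lfloor(p+1)/2\rfloor$. Let $H$ consist of all copies of the points of $J$ and $\lfloor(p+1)/2\rfloor$ copies of $z$. Let $H^+$ contain one more copy of $z$.

In affine coordinates in which $H$ has estimates $(0,I)$, the estimates of $H^+$ are
$$\frac z{h+1},\qquad\frac h{h+1}I+\frac h{(h+1)^2}zz^\top.$$
In these coordinates choose $y\perp z$ with $ch/(h+1)<|y|^2<c$. Then $y$ is an outlier for $H^+$ but not for $H$. Let $Y^+$ be $Y$ together with two copies of $y$. Its MCD subset size is $h+1$.

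We claim that, for large $M$, the optimal subsets of $Y$ and $Y^+$ are $H$ and $H^+$, up to the choice among identical copies. As $M\to\infty$, the point $y$ stays bounded and $d^2(y,\theta_J)\to c$. Any limit of the relative frequencies in optimal subsets lies in the polytope
$$\Big\{\pi:\ 0\le\pi_i\le2/N,\ \sum\pi_i=1\Big\}.$$
By comparison with $H$ and $H^+$, its covariance determinant is at most that of $J$.

The logarithm of the covariance determinant equals $\log\det\sum\pi_i\binom1{z_i}\binom1{z_i}^{\!\top}$, which is concave in $\pi$. The vertices of the polytope are the subsets of size $N/2$, so $J$ is the unique minimizer. Both MCD estimates thus tend to $\theta_J$. For large $M$, the points of $J$ are the closest and $z$ comes next. The third fact now proves the claim.

For large $M$, all $z_i$ are non-outliers for both $H$ and $H^+$. On the dataset $Y^+$, algorithm (1) therefore alternates between $Y$ and $Y^+$. ∎
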